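# Speed Limits for Krasovskii and Shifted Passivity Based Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed integral controller is known to achieve output consensus for Krasovskii or shifted passive systems. We ask how much faster any other passivity based controller can be. The plant is a network of first-order lags, and the communication graph has bounded degree and spectral gap $\lambda$. The controller may be nonlinear and of any order, subject to a fixed Lipschitz bound. If it is Krasovskii or shifted passive and ignores disturbances common to all nodes, its settling time is at least of order $1/\lambda$. The integral controller is therefore optimal in this class, up to a constant. If the controller may react to common disturbances with gain $\varepsilon\le1$ and lack passivity by $\nu\le1/4$, the optimal settling time on paths, rings and grids is of order $1/(\lambda+(\varepsilon+\nu)\sqrt\lambda)$. A linear controller attains this order. Its passive version keeps the equilibria of the integral controller and also gives a convergence rate of order at least $\sqrt\lambda$ for nonlinear plants with a constant input matrix and uniform passivity and Lipschitz bounds.

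*Key words:* Krasovskii passivity; shifted passivity; output consensus; fundamental limitations.

## 1 Introduction

Current sharing in a power network requires outputs to agree on a value that is set by the loads. Passivity makes it possible to enforce such an agreement without a model of the network. Kawano, Cucuzzella, Feng and Scherpen [1] showed that the controller $\dot u=-\mathcal Ly$, with $\mathcal L$ a graph Laplacian, achieves output consensus under either strict Krasovskii passivity [2] or strict shifted passivity, given suitable invariance and equilibrium assumptions. They also proposed dynamic extensions to improve its performance. Related passivity based designs treat networks with edge dynamics [3, 4], sampled-data control [5] and agents with a shortage of passivity [6].

The integral controller is slow on large sparse graphs. Its time scale is $1/\lambda$, where $\lambda$ is the smallest positive eigenvalue of $\mathcal L$. In distributed averaging, the corresponding quadratic lower bound on a path holds for smooth nonlinear updates with one state per node [7]. Additional states remove that obstruction [8] and give the time scale $1/\sqrt\lambda$ [9]. It is thus natural to expect that some dynamic extension accelerates the controller of [1] and keeps its other properties.

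Several limitations of additional states are known. For Markov chains, reversibility or invariance constraints restrict the gain from lifting [10, 11]. For linear networks with relative measurements, one controller state per node does not improve the scaling of $\mathcal H_2$ performance [12], and high-order consensus can lose stability as the network grows [13]. To our knowledge, no sharp bound on the settling time has been available for passive distributed controllers of arbitrary order.

### 1.1 Contribution

We study controllers that are themselves Krasovskii or shifted passive, which is the property used in the convergence proofs of [1]. Converse passivity theorems [14] give another reason to consider this class, although our proofs do not use them. Throughout, the node degrees and the Lipschitz constant of the controller are bounded independently of the network size. Items 1 and 2 concern a network of first-order lags.

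1. Suppose that the controller does not react to disturbances common to all nodes, as happens when it uses only output differences. Under either passivity property, the settling time is at least $c/\lambda$ on every graph. Nonlinearity and memory can then improve on the controller of [1] only by a constant factor.

2. Allow a reaction of gain $\varepsilon\in[0,1]$ to common disturbances and a shortage of passivity $\nu\in[0,1/4]$. On paths, rings and their Cartesian products, the optimal settling time is of order
$$
\frac1{\lambda+(\varepsilon+\nu)\sqrt\lambda}.
$$
The upper bound holds on every graph.

3. The passive controller in our upper bound has the same equilibria as the integral controller. It achieves output consensus for strictly Krasovskii or shifted passive plants with constant disturbances, under invariance and equilibrium assumptions like those of [1]. For plants with a constant input matrix and uniform bounds, it can be tuned to converge at a rate of order at least $\sqrt\lambda$.

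The two passivity properties lead to different lower bound arguments. A Krasovskii passive controller receives too little storage from a load change to move its inputs quickly. A shifted passive controller that moved them quickly could be made to return more energy than it has received.

The link between passivity and finite propagation speed has precedents in the theory of linear systems passive relative to a cone [15], and in the trade-off between stiffness and inertia in delayed teleoperation [16]. Our propagation estimate is an elementary bound of Lieb–Robinson type [17]. The accelerated controller contains a leaky variant of the average estimator of [18], and its analysis uses the usual cross term of hypocoercivity [19].

### 1.2 Organization

Section 2 examines the controllers of [1] on a simple network. Section 3 formulates the problem and derives consequences of locality. Sections 4 and 5 give the lower bounds for Krasovskii and shifted passive controllers. Section 6 constructs the matching controller and extends it to nonlinear plants. Section 7 concludes.

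*Notation:* The communication graph is undirected and connected, with $m\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Its incidence matrix is $E$, its Laplacian is $\mathcal L=EE^\top$, and its distance is $\operatorname{dist}$. The set $\mathcal N_i$ consists of node $i$ and its neighbors. The positive eigenvalues of $\mathcal L$ lie in $[\lambda,2\Delta]$. We write $|\cdot|$ for the Euclidean norm and its induced norm, $\mathbf 1$ for the vector of ones, $\bar v:=\mathbf 1^\top v/m$ and $\Pi v:=v-\bar v\mathbf 1$. Positive constants $c,C$ may change from line to line and never depend on $m$.

## 2 Motivating Example

Consider the network
$$
\dot x=-x+u,\qquad y=x+d,\qquad x(0)=0, \tag{1}
$$
where $x,u,y\in\mathbb R^m$, and $d_i$ is the load at node $i$. For constant $d$, it is strictly Krasovskii passive with storage $|\dot x|^2/2$ and strictly shifted passive with storage $|x-x^*|^2/2$. A lower bound for (1) is also a worst-case bound for any class of plants containing it.

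With unit weights and scalar tuning parameters, the controllers of [1] take the form
$$
\dot\xi=E^\top y,\qquad \dot\rho=y-\rho,\qquad u=-E\xi-k_1\mathcal Ly-k_2\rho, \tag{2}
$$
where $k_1,k_2\ge0$. For $k_2=0$, the consensus value is the average load $\bar d$.

The mode of (1), (2) associated with $\lambda$ has the characteristic polynomial
$$
s(s+1)^2+\lambda(s+1)+k_1\lambda s(s+1)+k_2s .
$$
This is positive at $s=0$ and, if $\lambda<1/4$, negative at $s=-2\lambda$. Hence there is a pole in $(-2\lambda,0)$ for every choice of $k_1,k_2$. On a ring, the associated time constant is at least of order $m^2$.

**Remark 2.1.** Multiplying the integral gain by $1/\lambda$ removes the slow pole, but requires a gain that grows with the network. A meaningful comparison must therefore bound the gains. The Lipschitz bound below plays the role that the count of communication rounds plays in discrete time. ◁

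## 3 Distributed Passivity Based Controllers

### 3.1 Problem Formulation

Fix $\Lambda\ge1$. A *distributed controller* is a system
$$
\dot z_i=a_i(z,y),\qquad u_i=b_i(z,y),\qquad z_i(0)=0,\qquad i=1,\dots,m, \tag{3}
$$
with $a_i(0,0)=0$, $b_i(0,0)=0$, and
$$
|a_i(z,y)-a_i(z',y')|+|b_i(z,y)-b_i(z',y')|
\le\Lambda\max_{j\in\mathcal N_i}\big(|z_j-z_j'|+|y_j-y_j'|\big). \tag{4}
$$
The dimensions of the $z_i$ are arbitrary, and the design may use full knowledge of the graph and of (1). For piecewise continuous $d$, we denote by $u[d]$ the input generated by the closed loop (1), (3).

**Definition 3.1.** Let $\nu\in[0,1/4]$. The controller (3) is *Krasovskii passive with shortage* $\nu$ if
$$
\int_0^t\dot u^\top\dot y\,ds\le\nu\int_0^t|\dot y|^2ds \tag{5}
$$
for all $t\ge0$ and all locally Lipschitz $y$ with $y(0)=0$. It is *shifted passive with shortage* $\nu$ if
$$
\int_0^tu^\top y\,ds\le\nu\int_0^t|y|^2ds \tag{6}
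$$
for all $t\ge0$ and all piecewise continuous $y$. ◁

The signs reflect negative feedback. Each inequality follows from the corresponding dissipation inequality with a nonnegative storage function that vanishes at rest. In particular, (6) requires shifted passivity at only one equilibrium, which we have placed at the origin. The controller (2) satisfies both inequalities with $\nu=0$.

**Definition 3.2.** Let $\varepsilon\in[0,1]$. The controller (3) is *$\varepsilon$-transparent* if
$$
\big|u_i[d+\delta\mathbf 1](t)-u_i[d](t)\big|\le\varepsilon\sup_{0\le s\le t}|\delta(s)| \tag{7}
$$
for all $i$, all $t\ge0$, and all piecewise continuous $d$ and scalar $\delta$. ◁

Under (7), a common load $\delta$ reaches every output with a distortion of at most $\varepsilon\sup|\delta|$. Any controller that uses only $E^\top y$ is $0$-transparent. This includes (2) with $k_2=0$.

A *load change* is a Lipschitz function $d:[0,\infty)\to\mathbb R^m$ that is constant from some time $t_d\ge0$ on. Its size is $\|d\|:=|d(0)|+\int_0^\infty|\dot d|\,dt$. A step corresponds to $t_d=0$.

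**Definition 3.3.** The *settling time* is the least $T\ge1$ such that, for every load change,
$$
|y(t)-\bar d(t)\mathbf 1|=|x(t)+\Pi d(t)|\le\|d\|/20,\qquad t\ge t_d+T. \tag{8}
$$
If there is no such number, we set $T=\infty$. ◁

In proving lower bounds, we may assume $T<\infty$.

### 3.2 Linear Controllers

A special case shows why passivity limits speed. Suppose that the transfer matrix from $y$ to $-u$ is $K(s)=H(sI-A)^{-1}B$, that it is positive real, and that $K(s)\mathbf 1=0$. Let $K_0$ be its residue at zero, that is, its integral gain.

Since $K(s)-K_0/s$ is positive real, letting $s\to\infty$ gives $K_0\preceq HB$. The matrix $HB$ is symmetric and has zero row sums. By (4), its entries are bounded and vanish between nodes at distance greater than two. Thus
$$
v^\top K_0v\le-\frac12\sum_{i,j}(HB)_{ij}(v_i-v_j)^2\le Cv^\top\mathcal Lv .
$$
Whatever its order, the controller has at most a constant multiple of the integral gain of (2).

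For nonlinear controllers, and for $\varepsilon+\nu>0$, we replace this computation by experiments with specially chosen loads.

### 3.3 Consequences of Locality

Set
$$
\theta:=\frac1{4\Delta\Lambda}\le\frac18 .
$$

**Lemma 3.4.** Let $\omega_i>0$ satisfy $\omega_j\le2\Delta\omega_i$ for adjacent $i,j$. Suppose that $|d_i(t)-d_i'(t)|\le\omega_ie^{t/\theta}$ for all $i$ and $t\ge0$. Then the corresponding closed-loop solutions satisfy
$$
|x_i(t)-x_i'(t)|\le\omega_ie^{t/\theta},\qquad
|u_i(t)-u_i'(t)|\le\theta^{-1}\omega_ie^{t/\theta}.
$$

**Proof.** Fix a finite horizon. Let $\mu$ be the supremum, over this horizon and all nodes, of
$$
\frac{|x_i-x_i'|+|z_i-z_i'|}{\omega_ie^{t/\theta}} .
$$
By (4),
$$
|\dot z_i-\dot z_i'|+|u_i-u_i'|\le2\Delta\Lambda(\mu+1)\omega_ie^{t/\theta}
=\frac{\mu+1}{2\theta}\,\omega_ie^{t/\theta}.
$$
Also, (1) gives $|x_i(t)-x_i'(t)|\le\int_0^t|u_i-u_i'|\,ds$. Integration yields $\mu\le(\mu+1)/2$, so $\mu\le1$. Both estimates follow. ∎

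The next lemma is a nonlinear substitute for the estimate of $HB$ above.

**Lemma 3.5.** Let $F:\mathbb R^m\to\mathbb R^m$ satisfy $F(v+h\mathbf 1)=F(v)$, $\mathbf 1^\top F(v)=0$, and
$$
|F_i(v)-F_i(v')|\le3\max_j\,(2\Delta)^{-\operatorname{dist}(i,j)}|v_j-v_j'| \tag{9}
$$
for all $v,v'\in\mathbb R^m$, $h\in\mathbb R$ and $i$. Then
$$
|v^\top(F(v)-F(0))|\le9\,v^\top\mathcal Lv .
$$

**Proof.** Let $v^h$ have the entries $\min\{v_i,h\}$. The map $h\mapsto F(v^h)$ is Lipschitz. It equals $F(0)$ at $h=\min_iv_i$ and $F(v)$ at $h=\max_iv_i$. Let $G(h)$ be its derivative, which exists almost everywhere, and consider $h\notin\{v_1,\dots,v_m\}$.

A small increase of $h$ raises exactly the entries with $v_j>h$. Modulo $\mathbf 1$, this is the same as lowering exactly the entries with $v_j<h$. Apply (9) with the first description if $v_i<h$ and with the second if $v_i>h$. In both cases,
$$
|G_i(h)|\le3\sum_{j:\ h\text{ lies between }v_i\text{ and }v_j}(2\Delta)^{-\operatorname{dist}(i,j)} .
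$$
Since $\mathbf 1^\top G=0$, we have $v^\top G(h)=\sum_i(v_i-h)G_i(h)$. Integrating over $h$ gives
$$
|v^\top(F(v)-F(0))|\le\frac32\sum_{i,j}(2\Delta)^{-\operatorname{dist}(i,j)}(v_i-v_j)^2. \tag{10}
$$

For each ordered pair $(i,j)$, fix a shortest path, of length $k$ say. Then $(v_i-v_j)^2$ is at most $k$ times the sum of the squared differences along this path. An edge belongs to at most $2k\Delta^{k-1}$ directed paths of length $k$. The sum in (10) is therefore at most
$$
\frac2\Delta\sum_{k\ge1}k^22^{-k}\,v^\top\mathcal Lv=\frac{12}\Delta\,v^\top\mathcal Lv\le6\,v^\top\mathcal Lv. \qquad ∎
$$

For $\varepsilon+\nu>0$, we use a geometric parameter. The *separation* $\ell$ of the graph is the largest distance between two node sets $\mathcal A,\mathcal B$ that each contain at least $m/4$ nodes. Fix such sets and define
$$
\tau_i:=\theta\min\{\operatorname{dist}(i,\mathcal A),\ell\}.
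$$
These times differ by at most $\theta$ between neighbors. Since $e\le2\Delta$, weights proportional to $e^{-\tau_i/\theta}$ are admissible in Lemma 3.4. Moreover, $\tau=0$ on $\mathcal A$ and $\tau=\theta\ell$ on $\mathcal B$, so
$$
|\Pi\tau|^2\ge\frac m4\big(\bar\tau^2+(\theta\ell-\bar\tau)^2\big)\ge\frac{m\theta^2\ell^2}9 . \tag{11}
$$

**Lemma 3.6.** Every distributed controller satisfies $\theta\ell\le3T$.

**Proof.** One of the sets $\{i:\tau_i<\theta\ell/2\}$ and $\{i:\tau_i\ge\theta\ell/2\}$ has at least $m/2$ nodes. Call it $\mathcal S$, and let the constant load $d$ be its indicator vector. One of $\mathcal A,\mathcal B$ lies at distance at least $\ell/2$ from $\mathcal S$. On that set, Lemma 3.4 with $d'=0$ and $\omega_i=e^{-\operatorname{dist}(i,\mathcal S)}$ gives $|y_i(T)|\le e^{T/\theta-\ell/2}$.

If $T\le\theta(\ell/2-2)$, these outputs are below $1/4$ in magnitude, whereas $\bar d\ge1/2$. Then $|y(T)-\bar d\mathbf 1|\ge\sqrt m/8$, contradicting (8). Hence $\theta\ell\le2T+4\theta\le3T$. ∎

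## 4 Lower Bounds for Krasovskii Passive Controllers

We bound the storage that a load change can supply, and thereby the distance that the plant can travel in a given time.

**Theorem 4.1.** There is $c>0$, depending only on $\Delta$ and $\Lambda$, with the following property. If a distributed controller is $\varepsilon$-transparent and Krasovskii passive with shortage $\nu$, then its settling time on (1) satisfies
$$
T\ge\frac{c\,\ell^2}{1+(\varepsilon+\nu)\ell}. \tag{12}
$$
If $\varepsilon=\nu=0$, then also
$$
T\ge c/\lambda. \tag{13}
$$

**Proof.** Let $d$ be locally Lipschitz with $d(0)=0$. Then $u$ is locally Lipschitz and $u(0)=\dot x(0)=0$. From $\dot u=\ddot x+\dot x$, we obtain $\int_0^t\dot u^\top\dot x\,ds\ge\int_0^t|\dot x|^2ds$. Combine this with (5), $|\dot y|^2\le2|\dot x|^2+2|\dot d|^2$ and $\nu\le1/4$. Together with the Cauchy–Schwarz inequality, this gives
$$
\frac{|x(t)|^2}{2t}\le\frac12\int_0^t|\dot x|^2ds
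\le-\int_0^t\dot u^\top\dot d\,ds+2\nu\int_0^t|\dot d|^2ds. \tag{14}
$$

*Proof of (12).* Apply the load
$$
d_i(t)=\min\{t,\tau_i\},
$$
a common ramp that stops at different times at different nodes. For $t\ge\theta\ell$, the right-hand side of (14) equals
$$
-\sum_iu_i(\tau_i)+2\nu\sum_i\tau_i .
$$

Compare $d$ with $d'(t)=t\mathbf 1$. Since $|d_i(t)-d_i'(t)|\le\theta e^{(t-\tau_i)/\theta}$, Lemma 3.4 gives $|u_i(\tau_i)-u_i[d'](\tau_i)|\le1$. By (7) and $u[0]=0$, we also have $|u_i[d'](\tau_i)|\le\varepsilon\tau_i$. Therefore, for $t\ge\theta\ell$,
$$
|x(t)|^2\le2tQ,\qquad Q:=m\big(1+(\varepsilon+2\nu)\theta\ell\big). \tag{15}
$$

This load change has $t_d=\theta\ell$, final value $\tau$, and size at most $\sqrt m\,\theta\ell$. At $t=\theta\ell+T$, inequalities (8) and (11) yield
$$
|x(t)|\ge\Big(\frac13-\frac1{20}\Big)\sqrt m\,\theta\ell\ge\frac{\sqrt m\,\theta\ell}4 .
$$
By Lemma 3.6, $t\le4T$. Hence (15) gives $T\ge m\theta^2\ell^2/(128Q)$, which implies (12).

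*Proof of (13).* Let $\varepsilon=\nu=0$. Adding $ht\mathbf 1$ to the load leaves $u$ and $x$ unchanged, and adds $h\mathbf 1^\top u(t)$ to the left-hand side of (5). Since $h\in\mathbb R$ is arbitrary, $\mathbf 1^\top u(t)=0$.

For $v\in\mathbb R^m$, define
$$
d^v(t):=v\min\{t/\theta,1\},\qquad F(v):=\theta\,u[d^v](\theta).
$$
We have $F(0)=0$, $\mathbf 1^\top F=0$, and $F(v+h\mathbf 1)=F(v)$. For $v\ne v'$, Lemma 3.4 with
$$
\omega_i=\max_j\,(2\Delta)^{-\operatorname{dist}(i,j)}|v_j-v_j'| \tag{16}
$$
gives (9). Thus Lemma 3.5 applies.

Let $v$ be a unit eigenvector of $\mathcal L$ for $\lambda$, and apply $d^v$. For $t\ge\theta$, the right-hand side of (14) is $-v^\top F(v)/\theta^2\le9\lambda/\theta^2$. At $t=\theta+T\le2T$, condition (8) requires $|x(t)|\ge19/20$. It follows that $T\ge\theta^2/(40\lambda)$. ∎

## 5 Lower Bounds for Shifted Passive Controllers

For shifted passivity, we first let the network settle and then apply a pulse that extracts energy from the controller. The plant can supply energy only at a bounded rate, so the extracted amount bounds the elapsed time from below.

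**Theorem 5.1.** The conclusions of Theorem 4.1 also hold for every $\varepsilon$-transparent distributed controller that is shifted passive with shortage $\nu$.

**Proof.** Consider $d=d_0+\hat d$, with $d_0$ constant and $\hat d$ piecewise continuous. Put $\chi:=x+d_0$. Then $y=\chi+\hat d$, $u=\dot\chi+\chi-d_0$ and $\chi(0)=d_0$. Consequently,
$$
\int_0^tu^\top\chi\,ds\ge-\frac{|d_0|^2}2+\int_0^t\big(|\chi|^2-d_0^\top\chi\big)ds .
$$
Use (6), $|y|^2\le2|\chi|^2+2|\hat d|^2$, $\nu\le1/4$ and $d_0^\top\chi-|\chi|^2/2\le|d_0|^2/2$ to obtain
$$
\int_0^tu^\top\hat d\,ds\le\frac{1+t}2|d_0|^2+2\nu\int_0^t|\hat d|^2ds. \tag{17}
$$

*Proof of (12).* We may assume
$$
\sqrt{\ell+1}+1\le\theta\ell. \tag{18}
$$
Otherwise $\ell\le9/\theta^2$, and (12) follows from $T\ge1$.

Take $d_0=-\Pi\tau$, and let $u^0,y^0$ be the response to $d_0$ alone. By (8), $|y^0(t)|\le|d_0|/20$ for $t\ge T$. Since $u^0=\dot y^0+y^0+\Pi\tau$,
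$$
\sum_i\int_T^{T+\tau_i}u_i^0\,dt
=|d_0|^2+\sum_i\int_T^{T+\tau_i}y_i^0\,dt+\sum_i\big(y_i^0(T+\tau_i)-y_i^0(T)\big).
$$
The second term on the right has magnitude at most $\theta\ell\sqrt m\,|d_0|/20$. For the third, group the nodes by the $\ell+1$ possible values of $\tau_i$. The Cauchy–Schwarz inequality bounds its magnitude by $(\sqrt{\ell+1}+1)\sqrt m\,|d_0|/20$. By (18) and (11), the two terms together have magnitude at most $3|d_0|^2/10$. Thus
$$
\sum_i\int_T^{T+\tau_i}u_i^0\,dt\ge\frac{|d_0|^2}2 . \tag{19}
$$

For $\alpha>0$, let $\hat d_i=\alpha$ on $[T,T+\tau_i)$ and $\hat d_i=0$ elsewhere, and put $u=u[d_0+\hat d]$. Let $d'$ equal $d_0$ before time $T$ and $d_0+\alpha\mathbf 1$ from then on. At node $i$, the loads $d_0+\hat d$ and $d'$ differ by at most $\alpha e^{(t-T-\tau_i)/\theta}$. Lemma 3.4 and (7) give, respectively,
$$
\int_T^{T+\tau_i}|u_i-u_i[d']|\,dt\le\alpha,\qquad |u_i[d']-u_i^0|\le\varepsilon\alpha .
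$$

Insert these bounds and (19) into (17) at $t=T+\theta\ell$. With $Q$ as in (15), we get
$$
\frac\alpha2|d_0|^2-\alpha^2Q\le\frac{1+T+\theta\ell}2|d_0|^2 .
$$
The choice $\alpha=|d_0|^2/(4Q)$ yields $1+T+\theta\ell\ge|d_0|^2/(8Q)$. By Lemma 3.6 and (11), $T\ge m\theta^2\ell^2/(360Q)$, which implies (12).

*Proof of (13).* Let $\varepsilon=\nu=0$. Adding $\delta\mathbf 1$ to the load leaves $u$ and $x$ unchanged, and adds $\int_0^t\delta\,\mathbf 1^\top u\,ds$ to the left-hand side of (6). Hence $\mathbf 1^\top u=0$ almost everywhere, for every load.

Let $v_0$ be a unit eigenvector of $\mathcal L$ for $\lambda$, and set $d_0=-v_0$. The response to $d_0$ satisfies $|x(t)-v_0|\le1/20$ for $t\ge T$. With $k=\lceil1/\theta\rceil$, we have $1\le k\theta\le2$, and $u=\dot x+x$ gives
$$
\int_T^{T+k\theta}v_0^\top u[d_0]\,dt\ge\frac{19}{20}k\theta-\frac1{10}\ge\frac{k\theta}2 .
$$
There is therefore an interval $J=[t_0,t_0+\theta)\subset[T,T+2]$ over which the integral is at least $\theta/2$.

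Let $\hat d^v$ equal $v$ on $J$ and zero elsewhere, and define
$$
F(v):=\int_Ju[d_0+\hat d^v]\,dt .
$$
Then $\mathbf 1^\top F=0$ and $F(v+h\mathbf 1)=F(v)$. Lemma 3.4, with the weights (16) multiplied by $e^{-t_0/\theta}$, gives (9). By Lemma 3.5 and (17) at $t=t_0+\theta$, every $\alpha>0$ satisfies
$$
\frac{\alpha\theta}2-9\alpha^2\lambda\le\alpha v_0^\top F(\alpha v_0)\le\frac{T+3}2\le2T .
$$
Taking $\alpha=\theta/(36\lambda)$ gives $T\ge\theta^2/(288\lambda)$. ∎

## 6 Accelerated Output Consensus

### 6.1 Controller Design

For $\gamma>0$, $\kappa\in[0,1]$ and $\sigma\in\{0,1\}$, consider
$$
\begin{aligned}
\dot p&=\gamma(y-p)-Eq,\\
\dot q&=E^\top p-\gamma q,\\
\dot\xi&=E^\top y+\kappa q,\\
u&=-E\xi-3\sigma\kappa(y-p).
\end{aligned} \tag{20}
$$
The first two equations form a damped wave equation on the graph. The edge variables $q,\xi$ are initialized in $\operatorname{im}E^\top$ and remain there. For $\kappa=0$, we recover $\dot u=-\mathcal Ly$.

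The following quantities are used only in the analysis:
$$
N:=(\gamma^2I+E^\top E)^{-1},\qquad \Gamma:=I+\kappa\gamma N,
$$
$$
\eta:=\xi+\kappa N(E^\top p+\gamma q),\qquad
\psi:=EN(E^\top p+\gamma q),\qquad
\Phi:=\frac{|p|^2+|q|^2}\gamma .
$$
Substitution into (20) gives
$$
\dot\eta=\Gamma E^\top y,\qquad u=-E\eta+\hat u,\qquad \hat u:=\kappa\psi-3\sigma\kappa(y-p). \tag{21}
$$
At an equilibrium, (21) forces $E^\top y=0$. The stable filter then has $p=y$ and $q=0$, so $u=-E\xi$. Thus (20) and the integral controller $\dot\xi=E^\top y$, $u=-E\xi$ have the same equilibrium inputs and outputs.

**Lemma 6.1.** The function
$$
S:=\frac12\eta^\top\Gamma^{-1}\eta+\kappa\Big(\frac32\Phi-2p^\top ENq\Big)
$$
satisfies
$$
\kappa\Phi\le S-\frac12\eta^\top\Gamma^{-1}\eta\le2\kappa\Phi,\qquad
\dot S\le-u^\top y+(1-\sigma)\kappa|y|^2. \tag{22}
$$
In particular, (20) satisfies both (5) and (6) with $\nu=(1-\sigma)\kappa$.

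**Proof.** The bounds on $S$ follow from $|EN|\le1/(2\gamma)$.

Put $w:=y-p$, and first let $\sigma=1$. Since $\dot\Phi=2p^\top w-2|q|^2$,
$$
-u^\top y-\dot S=\kappa\Big(3|w|^2+3|q|^2-y^\top\psi+2\frac d{dt}(p^\top ENq)\Big). \tag{23}
$$
A singular value decomposition of $E$ splits the bracket into scalar modes. For an eigenvalue $\mu$ of $\mathcal L$, put
$$
a:=\sqrt{\frac\mu{\gamma^2+\mu}},\qquad b:=\frac\gamma{\sqrt{\gamma^2+\mu}},\qquad a^2+b^2=1,
$$
with $q=0$ in the mode $\mu=0$. In each mode, $\psi=a^2p+abq$, and the derivative in (23) equals $abwq-a^2q^2+a^2p^2-abpq$. The mode therefore contributes
$$
\begin{aligned}
&3w^2+3q^2+a^2p^2-a^2wp-3abpq+abwq-2a^2q^2\\
&\quad=\Big(ap-\frac{aw+3bq}2\Big)^2+\Big(3-\frac{a^2}4\Big)w^2+\Big(3-2a^2-\frac{9b^2}4\Big)q^2-\frac{ab}2wq\\
&\quad\ge\frac{11}4w^2+\frac34q^2-\frac14|wq|\ \ge\ \frac52w^2 .
\end{aligned}
$$
This proves (22) for $\sigma=1$. For $\sigma=0$, the same computation gives
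$$
\dot S+u^\top y\le\kappa\Big(3y^\top w-\frac52|w|^2\Big)\le\kappa|y|^2 .
$$

Integration from rest gives (6). By linearity, the time derivatives of all signals also satisfy (20), and the derivative of the state is initially zero when $y(0)=0$. This gives (5). ∎

The modal expression for $\psi$ also shows that $|\psi|^2\le\gamma\Phi$. Hence
$$
|\hat u|\le\kappa\big(4\sqrt{\gamma\Phi}+3|y|\big). \tag{24}
$$
The effective integral gain $E\Gamma E^\top$ has the eigenvalues $r(\mu)=\mu+\kappa\gamma\mu/(\gamma^2+\mu)$. If $\gamma=\sqrt\lambda$, then for $\mu\in[\lambda,2\Delta]$,
$$
r_*:=\lambda+\frac\kappa2\sqrt\lambda\le r(\mu)\le C,\qquad r_*\le C\gamma, \tag{25}
$$
where $C$ depends only on $\Delta$. For this choice of $\gamma$, storing each edge variable at one of its endpoints puts (20) in the form (3), (4), with a constant $\Lambda_0$ depending only on $\Delta$.

### 6.2 The Optimal Settling Time

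**Theorem 6.2.** There are $\kappa_0\in(0,1/12]$ and $C>0$, depending only on $\Delta$, such that the following holds. For $\gamma=\sqrt\lambda$ and $0\le\kappa\le\kappa_0$, the controller (20) is $12\sigma\kappa$-transparent, and its settling time on (1) satisfies
$$
T\le\frac C{\lambda+\kappa\sqrt\lambda}.
$$

**Proof.** By linearity, it suffices to check transparency for the load $\delta\mathbf 1$. All node signals are then equal, and $q=\xi=0$. On any finite horizon, $\sup|p_i|\le\sup|y_i|$ and $\sup|x_i|\le\sup|u_i|$. Therefore
$$
\sup|u_i|\le6\sigma\kappa\big(\sup|u_i|+\sup|\delta|\big),
$$
which gives $\sup|u_i|\le12\sigma\kappa\sup|\delta|$.

Next, apply a unit step along an eigenvector of $\mathcal L$ with eigenvalue $\mu>0$, and put $r=r(\mu)$. By (1) and (21), the scalar response is $y=g_0+g_1*\hat u$, where $g_0$ and $g_1$ have the Laplace transforms
$$
\frac{s+1}{s^2+s+r},\qquad\frac s{s^2+s+r}.
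$$
Uniformly over the bounded range of $r$ in (25),
$$
|g_0(t)|\le Ce^{-crt},\qquad|g_1(t)|\le C\big(e^{-ct}+re^{-crt}\big). \tag{26}
$$
For $r\ge3/16$, this follows from stability and compactness. For $r\le3/16$, the poles are $-a$ and $-(1-a)$ with $r\le a\le4r/3\le1/4$, and (26) follows from
$$
g_0=\frac{(1-a)e^{-at}-ae^{-(1-a)t}}{1-2a},\qquad
g_1=\frac{(1-a)e^{-(1-a)t}-ae^{-at}}{1-2a}.
$$
For $\mu=0$, replace $y,p$ by $y-1,p-1$. This leaves the filter equations and $\hat u$ unchanged, and the same representation holds with $g_0=0$ and $g_1=e^{-t}$.

By (25), we can choose $\varrho$ as a fixed multiple of $r_*$ such that $\varrho\le\frac12\min\{\gamma,c,cr_*\}$. On a finite horizon, let $\|f\|_\varrho:=\sup_te^{\varrho t}|f(t)|$. From (26),
$$
\|y\|_\varrho\le C_1(1+\|\hat u\|_\varrho),
$$
where $C_1$ depends only on $\Delta$. The filter satisfies $\frac d{dt}|(p,q)|\le-\gamma|(p,q)|+\gamma|y|$ almost everywhere, with initial magnitude at most one. Thus $\|(p,q)\|_\varrho\le1+2\|y\|_\varrho$, and (24) gives
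$$
\|\hat u\|_\varrho\le\kappa(4+11\|y\|_\varrho).
$$
If $11C_1\kappa_0\le1/2$, these two inequalities bound $\|y\|_\varrho$ independently of the mode and the horizon.

The modes are orthogonal. Hence the step response matrix $\Psi$ from $d$ to $y-\bar d\mathbf 1$ satisfies $|\Psi(t)|\le Ce^{-\varrho t}$. For a load change and $t\ge t_d$,
$$
|y(t)-\bar d(t)\mathbf 1|=\Big|\Psi(t)d(0)+\int_0^{t_d}\Psi(t-s)\dot d(s)\,ds\Big|\le Ce^{-\varrho(t-t_d)}\|d\| .
$$
Since $r_*$ is bounded above, $T\le C/r_*$. ∎

We can now answer the question raised by the motivating example.

**Corollary 6.3.** Fix $\Delta$ and $\Lambda\ge\Lambda_0$. For $\varepsilon\in[0,1]$ and $\nu\in[0,1/4]$, let $T^*$ be the infimum of the settling times on (1) over all $\varepsilon$-transparent distributed controllers that are Krasovskii or shifted passive with shortage $\nu$. With constants depending only on $\Delta$ and $\Lambda$:

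1. If $\varepsilon=\nu=0$, then $c/\lambda\le T^*\le C/\lambda$ on every graph. The controller $\dot u=-\mathcal Ly$ attains the upper bound.

2. On paths, rings and their Cartesian products,
$$
\frac c{\lambda+(\varepsilon+\nu)\sqrt\lambda}\le T^*\le\frac C{\lambda+(\varepsilon+\nu)\sqrt\lambda}.
$$
The upper bound holds on every graph.

**Proof.** If $\varepsilon\ge\nu$, use (20) with $\sigma=1$ and $\kappa=\kappa_0\varepsilon$. Otherwise use $\sigma=0$ and $\kappa=\kappa_0\nu$. Lemma 6.1 and Theorem 6.2 give the upper bounds. The lower bound in item 1 is (13).

A path with $n$ nodes has $\lambda=4\sin^2(\pi/(2n))\ge4/n^2$, and its two end segments of $\lceil n/4\rceil$ nodes give $\ell\ge(n-1)/2$. A ring has $\lambda=4\sin^2(\pi/n)\ge16/n^2$, and opposite arcs give $\ell\ge(n-1)/4$. In both cases, $\ell\ge1/(2\sqrt\lambda)$.

For a Cartesian product, $\lambda$ is the least spectral gap of the factors, and $\ell$ is at least the separation of each factor. The inequality $\ell\ge1/(2\sqrt\lambda)$ therefore persists. Since the right-hand side of (12) increases with $\ell$, item 2 follows. ∎

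**Example 6.4.** On a ring of $m$ nodes, $T^*$ is of order $\min\{m^2,\,m/(\varepsilon+\nu)\}$. An improvement over the integral controller by an unbounded factor is possible exactly when $m(\varepsilon+\nu)\to\infty$. A settling time linear in $m$ is possible exactly when $\varepsilon+\nu$ stays bounded away from zero. ◁

### 6.3 Nonlinear Plants

Finally, we apply the passive version $\sigma=1$ of (20) to
$$
\dot x=f(x,u),\qquad y=h(x), \tag{27}
$$
where $f,h$ are of class $C^1$ and may depend on a constant disturbance. Following [1], we consider two properties on a given domain.

- **(K)** *Strict Krasovskii passivity.* There are $V_K(x,u,\dot x)\ge0$ of class $C^1$ and continuous $W_K(x,u,\dot x)\ge0$, with $W_K$ vanishing exactly when $\dot x=0$, such that $\dot V_K\le-W_K+\dot u^\top\dot y$.
- **(S)** *Strict shifted passivity.* There is an equilibrium $(x^*,u^*)$ in the domain with $E^\top y^*=0$ and $\mathbf 1^\top u^*=0$. Moreover, there are $V_s(x)\ge0$ of class $C^1$ and continuous $W_s(x)\ge0$, with $W_s$ vanishing exactly at $x^*$, such that $\dot V_s\le-W_s+(u-u^*)^\top(y-y^*)$.

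The two cases can be treated together. Let $(X,U,Y)$ denote $(\dot x,\dot u,\dot y)$ in case (K) and $(x-x^*,u-u^*,y-y^*)$ in case (S). Write $V,W$ for the corresponding storage and dissipation.

In the proofs below, we evaluate $S$, $\Phi$ and $\eta$ on the time derivative of the controller state in case (K). In case (S), we evaluate them on its deviation from $(y^*,0,\xi^*)$, where $\xi^*\in\operatorname{im}E^\top$ and $u^*=-E\xi^*$. In both cases, these variables satisfy (20) with $(U,Y)$ in place of $(u,y)$. Lemma 6.1 gives
$$
\dot V+\dot S\le-W. \tag{28}
$$

**Proposition 6.5.** Let $\sigma=1$, $\gamma>0$ and $\kappa\in[0,1]$, and assume (K) or (S). Every bounded closed-loop solution on $[0,\infty)$ whose plant variables remain in a compact subset of the domain satisfies $E^\top y(t)\to0$.

**Proof.** By (28), $W$ is integrable along the solution. It is also uniformly continuous in time, so it tends to zero. Compactness gives $X\to0$. In case (S), this proves the claim.

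In case (K), we obtain $\dot y\to0$. By (21) for the original signals, $\Gamma E^\top y$ is the derivative of a bounded function. A bounded function whose second derivative tends to zero has a first derivative that tends to zero. Hence $E^\top y\to0$. ∎

Thus an incorrect estimate of $\lambda$ does not endanger this guarantee. With the correct tuning and uniform plant bounds, we also obtain the accelerated rate.

**Theorem 6.6.** Let $f(x,u)=f_0(x)+gu$, where $g$ is constant and has a left inverse $g^+$. Let $\mathcal D$ be a closed convex set, with $f_0,h$ of class $C^1$ near $\mathcal D$. Assume (K) or (S) for $x\in\mathcal D$ and all $u$. Suppose that, for some $\beta\ge1$, the following bounds hold there:
$$
\Big|\frac{\partial f_0}{\partial x}\Big|,\ \Big|\frac{\partial h}{\partial x}\Big|,\ |g^+|\le\beta,\qquad
\frac{|X|^2}\beta\le V\le\beta|X|^2,\qquad W\ge\frac{|X|^2}\beta .
$$
Use (20) with $\sigma=1$, $\gamma=\sqrt\lambda$ and $\kappa\in[0,1]$. Then every solution with $x(t)\in\mathcal D$ for all $t\ge0$ converges to an equilibrium with $E^\top y=0$ and $\mathbf 1^\top u=0$. Its distance from that equilibrium is at most
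$$
C_0\,e^{-c(\lambda+\kappa\sqrt\lambda)t}.
$$
Here $c$ depends only on $\beta$ and $\Delta$, while $C_0$ may depend on the graph and the initial state.

**Proof.** Put $v:=E\eta$. By (21), $U=-v+\hat U$ and $\dot v=E\Gamma E^\top Y$, where $\hat U$ obeys (24). In both cases, $|\dot X-gU|\le\beta|X|$ and $|Y|\le\beta|X|$. Young's inequality and (25) give
$$
\dot\Phi\le\beta^2|X|^2-\gamma\Phi,\qquad
\frac d{dt}(v^\top g^+X)\le-\frac12|v|^2+C\big(|X|^2+\gamma\Phi\big). \tag{29}
$$
Since $\eta\in\operatorname{im}E^\top$, (25) also yields
$$
r_*\,\eta^\top\Gamma^{-1}\eta\le|v|^2\le C\,\eta^\top\Gamma^{-1}\eta. \tag{30}
$$

Define
$$
\mathcal V:=V+S+\frac\Phi{2\beta^3}+\delta\,v^\top g^+X .
$$
Choose $\delta>0$ sufficiently small, depending only on $\beta$ and $\Delta$. By (22) and (30), $\mathcal V$ is then bounded above and below by positive constant multiples of $|X|^2+\Phi+\eta^\top\Gamma^{-1}\eta$. By (28)–(30) and (25),
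$$
\dot{\mathcal V}\le-c\big(|X|^2+\gamma\Phi+|v|^2\big)\le-c\,r_*\mathcal V .
$$

In case (S), this is the desired estimate. In case (K), it shows that the derivative of the full state decays at the stated rate. The state therefore converges at the same rate, and its limit is an equilibrium. The properties of that equilibrium were established after (21). ∎

**Example 6.7.** Consider the DC network of [1] with nominal voltage $\bar u$:
$$
\begin{aligned}
L\dot I&=\bar u\mathbf 1+u-RI-V,\\
C\dot V&=I+DI_t-GV-I_L-\operatorname{diag}(V)^{-1}P,\\
L_t\dot I_t&=-D^\top V-R_tI_t,\qquad y=I.
\end{aligned}
$$
In this example, $V$ denotes the node voltages, $D$ is the incidence matrix of the power lines, and the parameter matrices are positive diagonal. As shown in [1, Example 4.6], the Krasovskii dissipation inequality holds with
$$
\begin{aligned}
V_K&=\tfrac12\big(\dot I^\top L\dot I+\dot V^\top C\dot V+\dot I_t^\top L_t\dot I_t\big),\\
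W_K&=\dot I^\top R\dot I+\sum_i\Big(G_i-\frac{P_i}{V_i^2}\Big)\dot V_i^2+\dot I_t^\top R_t\dot I_t .
\end{aligned}
$$

Suppose that the circuit parameters lie in a fixed compact subset of $(0,\infty)$ and that the electrical degrees are bounded. Suppose also that $P_i\ge0$ and $G_i-P_i/V_{\min}^2\ge G_{\min}$ for fixed $V_{\min},G_{\min}>0$. Then Theorem 6.6 applies on $\mathcal D=\{V_i\ge V_{\min}\text{ for all }i\}$, with $\beta$ independent of the network size.

With a communication ring and $\kappa=1$, solutions that remain in $\mathcal D$ achieve current sharing at an exponential rate of at least $c/m$. If $P=0$, we can take $\mathcal D$ to be the whole state space, and the conclusion is global. ◁

## 7 Conclusion

For a network of first-order lags with bounded degrees and controller gains, the integral controller of [1] has the optimal order of settling time among Krasovskii or shifted passive controllers that ignore common disturbances. Acceleration requires a reaction to those disturbances or a shortage of passivity. On paths, rings and grids, we have determined the resulting trade-off up to constants. The passive controller that attains it also gives the accelerated rate for nonlinear plants under the uniform bounds of Theorem 6.6. For $\varepsilon+\nu>0$, our bounds need not match on graphs whose separation is much smaller than $1/\sqrt\lambda$, and we leave that case open.
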